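# Noise Thresholds for Sparse Separable Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse separable nonnegative matrix factorization (SSNMF) can identify sources that lie inside the convex hull of the other sources, as happens when unmixing more materials than spectral bands. Its known guarantees require exact data. We determine how the noise it tolerates depends on the number $n$ of data points. We assume only that each source is separated from the combinations of $k$ others, where $k$ is the sparsity level. The sparsity pattern is arbitrary and the noise is adversarial. If the mixing coefficients have densities bounded above and below, a new algorithm recovers all sources at a noise level independent of $n$, with error linear in the noise, in time nearly linear in the size of the data. If the densities are only bounded above, the tolerable noise is of order exactly $1/n$: we give an algorithm and a matching impossibility result. For fixed $k$, all bounds are polynomial. The main tool is an inequality showing that a simplex spanned by $k$ random mixtures rarely passes near a source.

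**Keywords:** Nonnegative Matrix Factorization · Sparsity · Separability · Robustness to Noise.

## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a matrix $M\in\mathbb R^{m\times n}_+$ by a product $WH$, where $W\in\mathbb R^{m\times r}_+$ and $H\in\mathbb R^{r\times n}_+$. The columns $w_1,\dots,w_r$ of $W$ are called *atoms*. After the usual normalization, the columns of $H$ sum to one, so the data points are convex combinations of the atoms. In multispectral unmixing, the data points are pixels, the atoms are the spectra of $r$ materials in $m$ bands, and $H$ holds the abundances.

### 1.1 Separability and Sparsity

A factorization is *separable* if every atom occurs among the data points. Arora et al. [1] showed that $W$ can then be recovered in polynomial time, even under noise, provided that each atom is far from the convex hull of the others. When $r>m$, this condition can fail: some atoms may be *interior vertices*.

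To handle them, Nadisic, Vandaele, Cohen and Gillis [12] introduced sparse separable NMF (SSNMF), in which each data point mixes at most $k$ atoms. They proved that SSNMF is NP-complete for every fixed $k\ge2$, and proposed the algorithm BRASSENS. It extracts the exterior vertices, then repeatedly adds the data point with the largest $k$-sparse residual, and finally removes redundant points. On exact data, it is correct if no atom is a combination of $k$ other *data points*. They left the noisy case open.

### 1.2 Limitations in the Presence of Noise

The condition on data points becomes less stable as the data set grows. Take $k=2$ and a triangle with a fourth atom at its center. As more points are sampled on the edges, segments between them pass arbitrarily close to the center. Hence a perturbation argument based on this condition cannot handle a fixed noise level.

This also affects BRASSENS, which deals with noise by stopping once the residual is below a threshold.

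*Example.* Let $k=2$, and take the atoms $e_1,e_2,e_3$, $w_4=(0.2,0.4,0.4)$ and $w_5=(0.2,0.6,0.2)$. None lies between two others. The data consist of these atoms and $n-5$ uniform points of the segment $[e_1,w_4]$, which contains $c=(\frac13,\frac13,\frac13)$.

After $e_1,e_2,e_3$ are extracted, the residual of a point is its smallest coordinate. With probability tending to one, the next selected point is therefore within $O(\frac{\log n}{n})$ of $c$. Since $w_5\in[c,e_2]$, the residual of $w_5$ is $O(\frac{\log n}{n})$ from then on. It can be the largest one only when the whole residual has Frobenius norm $O(\frac{\log n}{\sqrt n})$. So, for any fixed threshold in $(0,1)$, BRASSENS misses $w_5$ with probability tending to one.

### 1.3 Contributions and Outline

We show that this loss of robustness can be avoided, and we identify a setting where it cannot.

- In Section 2, we state the noisy problem and its two noise thresholds.
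- In Section 3, we propose an algorithm based on counting the simplices that pass near a point.
- In Section 4, we prove that it tolerates a noise level independent of $n$ and runs in nearly linear time, when the abundances have densities bounded above and below.
- In Section 5 and Appendix A, we prove that the threshold is of order $1/n$ without the lower bound.

## 2 Noisy Sparse Separable NMF

### 2.1 Problem Statement and Noise Thresholds

Norms are Euclidean, $2\le k\le r$, and the atoms are scaled so that $\|w_a-w_b\|\le1$ for all $a,b$. The *$k$-sparse hull* $\operatorname{conv}_k(Y)$ is the union of the convex hulls of the subsets of $Y$ with at most $k$ points.

**Assumption 1.** *There is $\gamma\in(0,1]$ such that $\operatorname{dist}(w_i,\operatorname{conv}_k\{w_a:a\ne i\})\ge\gamma$ for all $i$.*

This is the quantitative form of Assumption 1 in [12], and for $k=r$ it is the usual margin of separable NMF. We assume nothing else on $W$. In particular, the atoms mixed in one data point may be affinely dependent.

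For $S\subseteq\{1,\dots,r\}$, let $\Delta_S$ be the set of nonnegative vectors supported in $S$ whose entries sum to one. Fix **arbitrary** nonempty supports $S_1,\dots,S_n$ of size at most $k$, and let $h_j\in\Delta_{S_j}$ be column $j$ of $H$. It is *pure* if $|S_j|=1$, and *mixed* otherwise. We write $n_S$ for the number of columns with support $S$. Densities are taken with respect to the uniform probability measure on $\Delta_{S_j}$.

**Assumption 2.** *The $h_j$ are independent, and their densities are at most $\kappa$.*

**Assumption 3.** *These densities are at least $1/\kappa$.*

The densities are unknown and may differ from column to column.

**Problem 1 (Noisy SSNMF).** Let $x_j=Wh_j$. Given points $y_j$ with $\|y_j-x_j\|\le\varepsilon$, chosen by an adversary who knows $W$ and $H$, estimate the atoms.

The data are *near-separable* if every atom is within $\varepsilon$ of some $y_j$. Fix a failure probability $\delta\in(0,1)$, an integer $\Lambda$, and a number $K$ with
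$$\Lambda\ge\frac{100\,\kappa r}{\gamma\delta},\qquad K=\Lambda^{40k^3}.$$
Our algorithms receive the data, $k$, $\varepsilon$ and $\Lambda$. They know neither $r$ nor the supports. Running times count arithmetic operations.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\varepsilon\le\gamma/(4K)$. With probability at least $1-\delta$, if the data are near-separable, then Algorithm 1 returns exactly $r$ points, which can be numbered so that*
$$\|\hat w_i-w_i\|\le K\varepsilon\quad\text{for all }i.$$
*Its running time is $\Lambda^{O(k^3)}\,mn\log^2(n/\varepsilon)$.*

Neither the noise level nor the error depends on $n$, on $m$, or on the frequencies of the supports. The theorem thus covers an interior material seen in a single pixel among arbitrarily many.

Pure columns are not required. Suppose that the noise is at most $\varepsilon/2$, and that every atom belongs to a support with $n_S\ge\kappa(2/\varepsilon)^{k-1}\ln(r/\delta)$. Then Assumption 3 gives near-separability with probability at least $1-\delta$.

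Without Assumption 3, the threshold changes.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let every atom have a pure column, and let $0<\varepsilon\le1/(Kn)$. A deterministic algorithm running in time $\Lambda^{O(k^2)}mn^{k+1}$ returns exactly the pure columns, with probability at least $1-\delta$.*

**Theorem 3.** *For every $k\ge2$, there are $\gamma,\kappa,c_0>0$ such that the following holds with $m=k+1$, $r=4k-2$, any $n\ge8k$, and $\varepsilon=1/n$. For every estimator, there is a nonnegative instance satisfying Assumptions 1 and 2, with a pure column for every atom, on which the output is at Hausdorff distance at least $c_0$ from the atoms with probability at least $1/15$.*

Theorem 3 holds regardless of computing time. It has no counterpart for exterior vertices, where the tolerable noise is independent of $n$ for every $H$ [1].

### 2.2 Related Work

The closest result is Theorem 2 of [12]. It gives recovery from exact data with probability one, for random $H$ and $k<\operatorname{rank}(M)$, with a cost bound of $O(n^{k+2})$ least squares problems. Earlier, Sun and Xin [15] analyzed the case of one interior vertex with $r=m+1$ and $k=m-1$.

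Robustness is well understood for separable NMF [1, 3, 9, 10] and for its variants with many nearly pure points [5, 13]. These guarantees require every atom to be a vertex of the convex hull. In dictionary learning, Garfinkle and Hillar [8] prove stability when $W$ is injective on unions of two supports and each support in a suitable family has many samples. Algorithms such as [2] assume incoherent atoms and random supports. Statistical estimation has been studied for one simplex [14], and for mixtures of noisy measures on affine subspaces [6]. We know of no earlier noise guarantee for interior vertices under Assumption 1 with arbitrary supports.

We borrow several ideas. Our last step is the robust loner test of [1], applied to $k$-sparse hulls as in the postprocessing of [12]. Our depth is a local variant of Liu's simplicial depth [11], and the recentering step resembles mean shift [7]. Exposing one random coefficient at a time, as in Lemma 2, is a standard device of smoothed analysis [4].

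## 3 Proposed Algorithm: BREL

An atom may lie close to some simplices spanned by $k$ distant data points, but only to a tiny *fraction* of them. A typical mixed point lies close to a much larger fraction, provided that its support is frequent. Rare supports can be hidden by frequent ones, so we count within small balls. In a small ball around an atom, every support contains that atom.

Set
$$\alpha=\Lambda^{-4k},\qquad\theta=\Lambda^{-10k^3},\qquad N=\Lambda^{19k^2},\qquad\eta=\Lambda^{16k^3}\varepsilon.$$

**Definition 1.** Let $D$ be a set of column indices and $\rho>0$. A tuple $(j_1,\dots,j_k)\in D^k$ *covers* $j$ if $y_j$ is within $2\varepsilon$ of
$$\operatorname{conv}\{y_{j_l}:\|y_{j_l}-y_j\|>\rho/\Lambda\}.$$
The *depth* of $j$ is the fraction of tuples in $D^k$ that cover it.

**Definition 2.** Let $\sigma>0$ and $d(\sigma)=\Lambda^{23k^3}\sigma$. A point $y$ of a finite list $Y$ is a *$\sigma$-loner* if its distance to $\operatorname{conv}_k\{y'\in Y:\|y'-y\|>d(\sigma)\}$ exceeds $2\sigma$.

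The distance to the empty set is infinite. We estimate each depth from
$$J=\big\lceil8\theta^{-2}\ln\big(8n^2\log_2(2/\varepsilon)/\delta\big)\big\rceil$$
fresh uniform tuples, and call a column *shallow* if the estimate is below $\theta/2$.

**Algorithm 1: BREL** (Balls Recentered on Exceptionally Low-depth points)

1. Set $Y=\emptyset$. Choose a maximal set of data points with pairwise distances greater than $1/(2\Lambda)$.
2. From each point $c$ of this set, start a *run* with $u=1$, and repeat:
   - (a) If $u<\eta$, add $c$ to $Y$ and end the run.
   - (b) Set $\rho=u/\Lambda$, $I=\{j:\|y_j-c\|\le2\rho\}$ and $D=\{j:\|y_j-c\|\le4\rho\}$.
   - (c) If $|D|\le N$, add all $y_j$ with $j\in I$ to $Y$ and end the run.
   - (d) Let $Z$ be the set of shallow columns in $I$. If $|Z|<\alpha|D|$, end the run.
   - (e) Replace $c$ by the mean of $(y_j)_{j\in Z}$, and $u$ by $u/2$.
3. Return a maximal set of $\eta$-loners of $Y$ with pairwise distances greater than $4d(\eta)$.

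## 4 Analysis of BREL

There are at most $r^k$ distinct supports. All numerical comparisons with powers of $\Lambda$ below follow from $\Lambda\ge100\kappa r/(\gamma\delta)$ and $2\le k\le r$.

The *impurity* of $h$ with respect to atom $i$ is $\operatorname{imp}_i(h)=1-h(i)$. If $h\in\Delta_S$ and $|S|\le k$, Assumption 1 gives
$$\gamma\operatorname{imp}_i(h)\le\|Wh-w_i\|\le\operatorname{imp}_i(h).\tag{1}$$

A *copy of ratio $t$* of $\Delta_S$ is a set $p+t\Delta_S$, where $p\ge0$ is supported in $S$ and sums to $1-t$. Its uniform measure is $t^{|S|-1}$. For $i\in S$ and $u\in(0,1]$, the *corner*
$$C(S,i,u)=\{h\in\Delta_S:\operatorname{imp}_i(h)\le u\}$$
is a copy of ratio $u$.

### 4.1 Random Simplices Avoid the Atoms

**Lemma 1.** *Let $L$ be a linear subspace of dimension at most $k-1$, and let $g\ge0$ sum to one. Then, for every $i$,*
$$\gamma\operatorname{imp}_i(g)\le\|Wg-w_i\|+\sum_{a\ne i}g(a)\operatorname{dist}(w_a-w_i,L).$$

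*Proof.* Put $v_a=w_a-w_i$, so that $Wg-w_i=\sum_{a\ne i}g(a)v_a$. By homogeneity, we may assume $g(i)=0$. Let $P$ be the orthogonal projection onto $L$. Minimize $\sum_{a\ne i}g'(a)\operatorname{dist}(v_a,L)$ over $g'\ge0$ subject to
$$\sum_{a\ne i}g'(a)=1,\qquad\sum_{a\ne i}g'(a)Pv_a=P(Wg-w_i).$$
The vector $g$ is feasible, and there are at most $k$ independent equations. So some optimal $g'$ has at most $k$ nonzero entries. By Assumption 1,
$$\gamma\le\Big\|\sum_{a\ne i}g'(a)v_a\Big\|\le\|P(Wg-w_i)\|+\sum_{a\ne i}g'(a)\operatorname{dist}(v_a,L).$$
The optimality of $g'$ gives the claim. ∎

We say that vectors $h_1,\dots,h_p$ *$(i,U,\tau)$-fake* a point $z$ if some convex combination $g$ of them satisfies $\|Wg-z\|\le\tau$ and $\operatorname{imp}_i(g)\ge U$.

**Lemma 2.** *Let $0<U\le1$, $0\le\tau\le\gamma U/8$ and $\|z-w_i\|\le\gamma U/8$. Let $h_1,\dots,h_p$, with $p\le k$, be independent, each uniform on a corner of some $\Delta_{S_l}$ with $|S_l|\le k$. They $(i,U,\tau)$-fake $z$ with probability at most*
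$$2^{k^2}\,\frac{8k^4\tau}{\gamma U}.$$

*Proof.* **Change of measure.** Consider a corner $C(S,b,u)$ and let $s=|S|$. Take independent exponential variables $(G_a)_{a\in S}$, with mean $1$ for $a=b$ and mean $u$ otherwise. The vector $G/\sum_aG_a$ has density
$$u^{1-s}\big(h(b)+(1-h(b))/u\big)^{-s}.$$
On the corner this is at least $2^{-s}u^{1-s}$, while the uniform law on the corner has density $u^{1-s}$. It therefore suffices to prove the bound without the factor $2^{k^2}$, when each $h_l$ is obtained by normalizing independent exponentials $G_{l,a}$.

**Some coefficient has a large effect.** Translate so that $z=0$. Let $L$ be the direction space of the affine hull of $Wh_1,\dots,Wh_p$, and write $|v|_L=\operatorname{dist}(v,L)$. Suppose that $g=\sum_l\lambda_lh_l$ fakes $z$. Since $Wh_l-Wg\in L$,
$$|Wh_l|_L\le\tau\quad\text{for every }l.\tag{2}$$
We have $\|Wg-w_i\|\le\gamma U/4$ and $|w_a-w_i|_L\le|w_a|_L+\gamma/8$. Lemma 1 thus gives $\sum_{a\ne i}g(a)|w_a|_L\ge\gamma U/2$. Consequently, one of the at most $k^2$ pairs $(l,a)$ with $a\in S_l$ satisfies
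$$\lambda_lh_l(a)|w_a|_L\ge B:=\frac{\gamma U}{2k^2}.\tag{3}$$
Let $E_{l,a}$ be the event that some faking combination satisfies (3).

**That coefficient lies in a short interval.** Fix all variables except $t=G_{l,a}$. Then $Wh_l=(v+tw_a)/(t_0+t)$ for a fixed vector $v$ and a fixed $t_0\ge0$. Suppose that $E_{l,a}$ holds at both $t$ and $t'$, with weights $\lambda$ and $\lambda'$. Put $\mu=\lambda_l/(t_0+t)$ and $\mu'=\lambda'_l/(t_0+t')$. By symmetry, assume $0<\mu\le\mu'$, and let $L$ be the subspace associated with $t$.

The points $Wh_{l'}$ with $l'\ne l$ are the same in both configurations, and they satisfy (2). Both faking combinations have an image of norm at most $\tau$. Hence
$$|v+tw_a|_L\le\frac{2\tau}{\mu},\qquad|v+t'w_a|_L\le\frac{2\tau}{\mu'}\le\frac{2\tau}{\mu}.$$
Subtracting gives $|t-t'|\,|w_a|_L\le4\tau/\mu$. Inequality (3) reads $\mu t|w_a|_L\ge B$. Therefore
$$|t-t'|\le\xi\max(t,t'),\qquad\xi=4\tau/B.$$

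If $\xi<1$, the values of $t$ for which $E_{l,a}$ holds lie in an interval $[(1-\xi)T,T]$. The distribution function $F$ of an exponential variable is concave with $F(0)=0$, so $F(T)-F((1-\xi)T)\le\xi$. Thus $\mathbb P(E_{l,a})\le\xi$, which is also true if $\xi\ge1$. Summing over $(l,a)$ finishes the proof. ∎

With $\tau=0$, this yields the genericity statement of [12] for arbitrary supports and without a rank condition. We will also use the fact that the bound holds for points $z$ near the atom.

### 4.2 Correctness

We first analyze step 3. Call a mixed column $j$ with support $S$ *exposed* if
$$n_S\operatorname{imp}_a(h_j)^{|S|-1}\le\Lambda^{20k^2}\quad\text{for some }a\in S.$$
Such a column has a rare support or is unusually close to an atom.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and fix $\sigma>0$ with $d=d(\sigma)<\gamma/8$. With probability at least $1-\delta/4$, the following holds for every finite list $Y$. Suppose that each point of $Y$ is within $\sigma$ of an atom or of an exposed $x_j$, and that each atom is within $\sigma$ of a point of $Y$. Then every point of $Y$ within $\sigma$ of an atom is a $\sigma$-loner, and every $\sigma$-loner is within $2d$ of an atom.*

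*Proof.* An exposed column lies in a corner $C(S,a,u_S)$, where $u_S^{|S|-1}=\min(1,\Lambda^{20k^2}/n_S)$. On that corner, the law of $h_j$ is at most $\kappa u_S^{|S|-1}$ times the uniform law of the corner. Give the pair $(j,a)$ this weight, and give each unit vector $e_a$ weight one. The total weight is at most $r+\kappa kr^k\Lambda^{20k^2}\le\Lambda^{21k^2}$.

Consider the event that, for some $i$, at most $k$ vectors among the $e_a$ and the exposed $h_j$ $(i,d/2,4\sigma)$-fake $w_i$. By Lemma 2 and a union bound, its probability is at most
$$rk\,\Lambda^{21k^3}\,2^{k^2}\,\frac{64k^4\sigma}{\gamma d}\le\frac\delta4.$$
Assume that it does not occur.

Let $y\in Y$ be within $\sigma$ of $w_i$. Each $y'\in Y$ farther than $d$ from $y$ is within $\sigma$ of some $Wh$, where $h$ is a unit vector or an exposed column. By (1), $\operatorname{imp}_i(h)\ge d-2\sigma\ge d/2$. If $y$ were not a loner, at most $k$ of these vectors would $(i,d/2,4\sigma)$-fake $w_i$. So $y$ is a loner.

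Now let $y\in Y$ be farther than $2d$ from all atoms. It is within $\sigma$ of a convex combination of at most $k$ atoms. Replace each of them by a point of $Y$ within $\sigma$ of it. These points are farther than $d$ from $y$, and their hull is within $2\sigma$ of $y$. So $y$ is not a loner. ∎

Next we describe the sample at each scale $u\in\{1,\frac12,\frac14,\dots\}$. Put
$$\beta=\Lambda^{-7k},\qquad\nu_0=\Lambda^{16k^2},\qquad\nu_S=n_Su^{|S|-1},\qquad\nu(i)=\sum_{S\ni i}\nu_S.$$
The last two quantities depend on $u$. An *$S$-column* is a column with support $S$.

Consider tuples $(j,j_1,\dots,j_k)$ of columns whose supports contain $i$ and whose impurities $\operatorname{imp}_i$ are at most $u$. Such a tuple is *bad for $(i,u)$* if $\operatorname{imp}_i(h_j)\le u/\Lambda^3$ and the vectors $h_{j_l}$ with $j_l\ne j$ $(i,u/(2\Lambda^2),4\varepsilon)$-fake $x_j$.

**Lemma 4.** *Under Assumptions 1–3, with probability at least $1-\delta/2$, the following hold for all $S$, all $i\in S$ and all scales $u$.*

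- **(R1)** *The corner $C(S,i,u)$ contains at most $2\kappa\max(\nu_S,\nu_0)$ $S$-columns.*
- **(R2)** *If $\nu_S\ge\nu_0$ and $\beta\le t\le1$, every copy of ratio $tu$ inside this corner contains at least $\nu_S(t/2)^k/\kappa$ $S$-columns.*
- **(R3)** *If $\nu_S\ge\nu_0$, at most $2\kappa k^2\beta\nu_S$ $S$-columns in this corner have an entry on $S$ smaller than $\beta u$.*
- **(R4)** *If $u\ge\eta$ and $\nu(i)\ge1$, at most $\Lambda^{-13k^3}\nu(i)^{k+1}$ tuples are bad for $(i,u)$.*

*Proof.* Statements (R1)–(R3) are trivial for $|S|=1$. Let $|S|\ge2$, and first suppose $\nu_S\ge\nu_0$.

Given a copy $p+tu\Delta_S$, round the entries of $p$ up to multiples of $\beta u/(2k)$. This gives a copy inside it of ratio at least $tu/2$. At most $(2k/\beta+1)^k$ rounded copies arise. By Assumption 3, (R2) holds if each of them contains at least half its expected number of $S$-columns. By Assumption 2, the expected counts in (R1) and (R3) are at most $\kappa\nu_S$ and $\kappa k^2\beta\nu_S$.

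We thus have at most $\Lambda^{7k^2+k}$ counts to control. For each, the relevant bound on the mean is at least $\mu=\nu_S\Lambda^{-7k^2-k}$. By Chernoff's inequalities, each fails with probability at most $e^{-\mu/8}\le8/\mu$. Since $\nu_S$ at least doubles when $u$ doubles, the sum over these scales is at most $16\Lambda^{14k^2+2k}/\nu_0$.

For the scales with $\nu_S<\nu_0$, it suffices to check (R1) at the largest one. There it fails with probability at most $e^{-\nu_0/3}$. Summing over at most $kr^k$ pairs $(S,i)$ gives a total of at most $\delta/4$.

For (R4), fix $j$ and $p\le k$ other distinct columns. They give rise to at most $(k+1)^k$ tuples. On $C(S,i,u)$, the law of an $S$-column is at most $\kappa u^{|S|-1}$ times the uniform law of the corner, and these factors sum to $\kappa\nu(i)$ over all columns whose support contains $i$.

Condition on $h_j$ and apply Lemma 2 with $z=x_j$, $U=u/(2\Lambda^2)$ and $\tau=4\varepsilon$. Its hypotheses hold because both $u/\Lambda^3$ and $4\varepsilon$ are at most $\gamma U/8$. The expected number of bad tuples is at most
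$$k(k+1)^k(\kappa\nu(i))^{k+1}\,2^{k^2}\,\frac{64k^4\Lambda^2\varepsilon}{\gamma u}\le\Lambda^{2k^3}\,\frac\varepsilon u\,\nu(i)^{k+1}.$$
By Markov's inequality, (R4) fails at $(i,u)$ with probability at most $\Lambda^{15k^3}\varepsilon/u$. The sum over $i$ and $u\ge\eta$ is at most $2r\Lambda^{-k^3}\le\delta/4$. ∎

Algorithm 1 estimates at most $n^2\log_2(2/\varepsilon)$ depths. By Hoeffding's inequality, all errors are smaller than $\theta/4$ with probability at least $1-\delta/4$. We assume this and (R1)–(R4) from now on. Columns of depth at most $\theta/4$ are then shallow, and columns of depth at least $\theta$ are not.

**Lemma 5.** *Consider an iteration with $u\ge\eta$, in which either $u=1$ or some atom is within $\rho$ of $c$.*

1. *If $|D|\le N$, every column in $I$ is pure or exposed.*
2. *If $|D|>N$ and $|Z|\ge\alpha|D|$, exactly one atom is within $3\rho$ of $c$, and the new center is within $\rho/2$ of it.*
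3. *If $|D|>N$ and some atom is within $\rho$ of $c$, then $|Z|\ge\alpha|D|$.*

*Proof.* Note that $\varepsilon\le u\Lambda^{-16k^3}$. Suppose $\|c-w_i\|\le\rho$. By (1), any $h\in\Delta_S$ with $\|Wh-c\|\le5\rho$ has $\operatorname{imp}_i(h)\le6\rho/\gamma<u$. Hence $i\in S$ and $h\in C(S,i,u)$. If $u=1$, the whole of $\Delta_S$ is a corner at scale $u$. In both cases, (R1)–(R3) apply to all columns and copies considered below.

Call $S$ *present* if $\|Wh-c\|\le2\rho+\varepsilon$ for some $h\in\Delta_S$. All $S$-columns in the copy $(1-\rho)h+\rho\Delta_S$ then belong to $D$. If $\nu_S\ge\nu_0$, there are at least $\Lambda^{-2k}\nu_S$ of them, by (R2).

**Part 1.** The support $S$ of a column in $I$ is present. So $\nu_S\le\max(\nu_0,\Lambda^{2k}N)\le\Lambda^{20k^2}$. The column lies in a corner at scale $u$, so it is pure or exposed.

For the other two parts, $|D|>N$. Summing over the present supports gives
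$$\sum_{S\text{ present}}\nu_S\le\Lambda^{2k}|D|+r^k\nu_0\le2\Lambda^{2k}|D|.\tag{4}$$

**Part 2.** Call $j\in I$ *remote* if $\operatorname{imp}_a(h_j)>\rho/8$ for every $a$. We claim that at most $\alpha|D|/25$ remote columns are shallow.

We set aside two groups of columns of $I$. The first consists of those whose support has $\nu_S<\Lambda^{-5k}|D|$. Since $\Lambda^{-5k}|D|\ge\nu_0$, (R1) bounds their number by $2\kappa r^k\Lambda^{-5k}|D|\le\alpha|D|/50$. The second consists of the remaining columns that have an entry smaller than $\beta u$ on their support. By (R3) and (4), there are at most $4\kappa k^2\beta\Lambda^{2k}|D|\le\alpha|D|/50$ of them.

Let $j$ be any other remote column, with support $S$ of size $s$. We show that its depth is at least $\theta$. Its two largest entries, at indices $a$ and $b$, are at least $\rho/(8k)$. The vectors
$$h^\pm=h_j\pm\frac{\rho}{16k}(e_a-e_b)$$
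lie in $\Delta_S$ and have entries at least $\beta u$ on $S$. Moreover,
$$\frac{\gamma\rho}{16k}\le\|Wh^\pm-x_j\|\le\frac{\rho}{16k}.$$

For $p\in\{h^+,h^-\}$ and $l\in S$, define
$$T(p,l)=\{h\in\Delta_S:\ p(l')-\beta u\le h(l')\le p(l')\ \text{for all }l'\in S\setminus\{l\}\}.$$
This set contains the copy $p-\beta u\sum_{l'\in S\setminus\{l\}}e_{l'}+(s-2)\beta u\,e_l+\beta u\Delta_S$. By (R2), it contains at least $Q=\Lambda^{-5k}|D|(\beta/2)^k/\kappa$ $S$-columns. Its image lies within $k\beta u$ of $Wp$. So these columns belong to $D$, and their observed distance from $y_j$ is at least
$$\frac{\gamma\rho}{16k}-k\beta u-2\varepsilon>\frac\rho\Lambda.$$

Choose any $g_l\in T(p,l)$ for each $l\in S$. The $s\times s$ matrix $A$ with columns $g_l-p$ has zero column sums, nonpositive off-diagonal entries, and diagonal entries at most one. Thus $\mathrm{Id}-A$ is column-stochastic and has a stationary probability vector $\lambda$. The equation $A\lambda=0$ says that $p\in\operatorname{conv}\{g_l\}$.

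Now choose one $S$-column uniformly from each of the $2s$ sets $T(h^\pm,l)$, independently. Their hull contains $h^+$ and $h^-$, hence $h_j$. By Carathéodory's theorem in $\Delta_S$, some $s$ of them suffice. So some fixed selection of $s$ sets suffices with probability at least $\binom{2s}{s}^{-1}\ge4^{-k}$.

At least $4^{-k}Q^s$ tuples of length $s$ therefore contain $h_j$ in their hull, and each extension of such a tuple to length $k$ covers $j$. Since $Q\le|D|$, the depth of $j$ is at least
$$\Big(\frac{Q}{4|D|}\Big)^k\ge\Lambda^{-k(6k+7k^2)}\ge\theta.$$
This proves the claim.

It follows that at most $|Z|/25$ columns of $Z$ are remote. Each other column of $Z$ is observed within $\rho/4$ of an atom, and that atom is within $3\rho$ of $c$. Since $6\rho<\gamma$, only one atom is within $3\rho$ of $c$. The remote columns are observed within $5\rho$ of it. The mean is thus within $\rho/4+5\rho/25<\rho/2$ of it.

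**Part 3.** Let $\|c-w_i\|\le\rho$. By (R1) and $4\kappa r^k\nu_0\le N$,
$$\sum_{S\ni i,\ \nu_S\ge\nu_0}\nu_S\ge\frac{|D|}{4\kappa}\ge1.$$
Let $P=\{j:\operatorname{imp}_i(h_j)\le u/\Lambda^3\}$, which is a subset of $I$. By (R2),
$$|P|\ge\frac{|D|}{4\kappa^2(2\Lambda^3)^k}\ge2\alpha|D|.$$

Suppose that $(j_1,\dots,j_k)$ covers some $j\in P$. By (1), its members observed farther than $\rho/\Lambda$ from $y_j$ have impurity at least
$$u/\Lambda^2-2\varepsilon-u/\Lambda^3\ge u/(2\Lambda^2).$$
A convex combination of their noiseless images is within $4\varepsilon$ of $x_j$. So $(j,j_1,\dots,j_k)$ is bad for $(i,u)$.

Every support containing $i$ is present, so (4) gives $\nu(i)\le2\Lambda^{2k}|D|$. By (R4), the number of $j\in P$ with depth greater than $\theta/4$ is at most
$$\frac{4\Lambda^{-13k^3}(2\Lambda^{2k}|D|)^{k+1}}{\theta|D|^k}\le\Lambda^{-3k^3+2k^2+3k}|D|\le\alpha|D|.$$
At least $\alpha|D|$ columns of $P$ are therefore shallow. ∎

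*Proof of Theorem 1 (correctness).* We have $d(\eta)=\Lambda^{39k^3}\varepsilon<\gamma/8$ and $\eta<1$. With probability at least $1-\delta$, the conclusions of Lemma 3 with $\sigma=\eta$ and of Lemma 4 hold, and the depth estimates are accurate.

By part 2 of Lemma 5 and induction, after the first iteration of any run, the center is within $u/\Lambda$ of an atom. So Lemma 5 applies at every iteration with $u\ge\eta$. Points added in step 2(a) are within $\eta$ of an atom. By part 1, points added in step 2(c) are pure or exposed columns.

Fix an atom $w_i$. By near-separability, some run starts within $1/(2\Lambda)+\varepsilon\le1/\Lambda$ of it. By parts 2 and 3, this run never ends in step 2(d), and its center stays within $u/\Lambda$ of $w_i$. If it ends in step 2(a), it adds a point within $\eta$ of $w_i$. If it ends in step 2(c), then $I$ contains a column observed within $\varepsilon$ of $w_i$.

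Thus $Y$ satisfies the hypotheses of Lemma 3. Its loners form $r$ nonempty groups, each within $2d(\eta)$ of one atom. Each group has diameter at most $4d(\eta)$, and different groups are at distance at least $\gamma-4d(\eta)>4d(\eta)$. Step 3 returns one point per group, with error at most $2d(\eta)\le K\varepsilon$. ∎

### 4.3 Computational Cost

If two starting points have the same support, their coefficient vectors differ by more than $1/(2k\Lambda)$ in some entry. So there are at most $r^k(2k\Lambda)^k$ runs, and step 1 costs $\Lambda^{O(k)}mn$ when done greedily.

The distance to the hull of $k$ points can be computed in $2^{O(k)}m$ operations by enumerating faces. Each run has $O(\log(1/\varepsilon))$ iterations, each with at most $nJ$ such computations. Finally, $|Y|\le\Lambda^{O(k^2)}$, so step 3 costs $\Lambda^{O(k^3)}m$. Adding these costs completes the proof of Theorem 1.

## 5 Densities That May Vanish

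Without Assumption 3, an atom need not have any mixed point near it. We instead recognize the frequent supports and discard their columns.

Put $q=\Lambda^{3k}$. Let $V$ be a matrix made of $s$ data points, where $2\le s\le k$. Represent a probability vector $b\in\mathbb R^s$ by its first $s-1$ entries, and divide $[0,1]^{s-1}$ into $q^{s-1}$ equal cubes. A cube is *hit* if it contains such a $b$ with $\|Vb-y_j\|\le2\varepsilon$ for some $j$. We call $V$ *filled* if at least $\Lambda^{-k}q^{s-1}$ cubes are hit.

**Algorithm 2**

1. Find all filled matrices $V$.
2. Discard each $y_j$ that is within $2\varepsilon$ of $\operatorname{conv}(V)$ for some filled $V$ whose columns are all farther than $2\varepsilon$ from $y_j$.
3. Return the $\varepsilon$-loners of the list of remaining columns.

Each test is a least squares problem with $O(k)$ variables and linear constraints. Enumeration gives the running time stated in Theorem 2. Set $\tau=\Lambda^{3k}\varepsilon$, and let $A_S$ be the affine hull of the atoms indexed by $S$.

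**Lemma 6.** *If $V$ is filled, there is a support $S$ such that every point of $\operatorname{conv}(V)$ is within $\tau-3\varepsilon$ of $A_S$.*

*Proof.* The columns of some support $S$ hit at least $\Lambda^{-2k}q^{s-1}$ cubes. Take $z\in A_S$ and a unit vector $v$ orthogonal to $A_S$. The affine function $f(b)=\langle v,Vb-z\rangle$ satisfies $|f|\le3\varepsilon$ somewhere in each of these cubes.

Let $\mu$ be the largest absolute value of its $s-1$ linear coefficients. If $\mu>0$, each row of cubes in the corresponding direction contains at most $6\varepsilon q/\mu+s$ of these cubes. Hence $\Lambda^{-2k}\le6\varepsilon/\mu+k/q$. In all cases, $\mu\le12\Lambda^{2k}\varepsilon$.

It follows that $|f|\le3\varepsilon+2\mu\le\tau-3\varepsilon$ on the whole simplex. This holds for every $v$. ∎

*Proof of Theorem 2.* Put $b_0=1/(\Lambda^3n)$. We first show that each of the following events fails with probability at most $\delta/4$.

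**(E1)** *Every mixed column has all entries at least $b_0$ on its support.*

The failure probability is at most $n\kappa k^2b_0\le\delta/4$.

**(E2)** *For every support $S$ and every $j$ with $\operatorname{dist}(x_j,A_S)\le\tau$, all atoms indexed by $S_j$ are within $\gamma/4$ of $A_S$.*

This is clear for pure columns. Let $j$ be mixed, and let $a\in S_j$ satisfy $\operatorname{dist}(w_a,A_S)>\gamma/4$. There is an affine function $f$ with $f(e_a)>\gamma/4$ and $|f(h)|\le\operatorname{dist}(Wh,A_S)$. A uniform vector of $\Delta_{S_j}$ can be written $h=te_a+(1-t)h'$, where $t=h(a)$ is independent of $h'$ and has density at most $k$.

If $f(h')>\tau$, then $f(h)>\tau$. Otherwise, $f(h)$ increases in $t$ with slope at least $\gamma/8$. So $\mathbb P(|f(h_j)|\le\tau)\le16\kappa k\tau/\gamma$. The sum over at most $nr^k$ pairs $(j,S)$ is at most $\delta/4$, because $n\varepsilon\le1/K$.

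**(E3)** *For every mixed support with $n_S>\Lambda^{20k^2}$, the coefficient vectors of the $S$-columns occupy at least $\Lambda^{-k}q^{|S|-1}$ cubes.*

Until this number is reached, each new column falls in an occupied cube with probability at most $\kappa k!\Lambda^{-k}\le1/2$. Since $n_S\ge4q^k$, Chernoff's inequality bounds the failure probability for $S$ by $e^{-n_S/16}$. The sum over $S$ is at most $\delta/4$.

Assume (E1)–(E3) and the conclusion of Lemma 3 with $\sigma=\varepsilon$. By (1) and (E1), every mixed column is observed at distance at least $\gamma b_0-\varepsilon>2d(\varepsilon)$ from all atoms.

*No pure column is discarded.* Suppose that a filled $V$ discards a pure column of atom $i$. No column of $V$ is a pure column of that atom, so all have impurity at least $b_0$. Hence some convex combination $g$ of their coefficient vectors satisfies $\operatorname{imp}_i(g)\ge b_0$ and $\|Wg-w_i\|\le4\varepsilon$.

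By Lemma 6, $w_i$ and the noiseless columns of $V$ are within $\tau$ of some $A_S$. By (E2), every atom used by $g$ is within $\gamma/4$ of $A_S$. Apply Lemma 1 to the direction space of $A_S$:
$$\gamma\operatorname{imp}_i(g)\le4\varepsilon+(\gamma/4+\tau)\operatorname{imp}_i(g).$$
This gives $\operatorname{imp}_i(g)\le8\varepsilon/\gamma<b_0$, a contradiction.

*Every remaining mixed column is exposed.* Let $S$ be mixed with $n_S>\Lambda^{20k^2}$, and let $V$ consist of one pure column for each atom of $S$. Every $S$-column is within $2\varepsilon$ of the corresponding combination of the columns of $V$. So $V$ is filled by (E3), and it discards all $S$-columns. Mixed columns with a less frequent support are exposed by definition.

Lemma 3 now shows that all pure columns are loners and that no mixed column is. ∎

## 6 Conclusion

We answered the robustness question of [12] by determining how the noise threshold of SSNMF depends on the number of data points. With abundance densities bounded above and below, interior vertices can be recovered at a fixed noise level in nearly linear time. With an upper bound alone, the threshold is of order $1/n$.

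These results are theoretical. The factor $K$ is polynomial for fixed $k$, but it is far too large to guide the choice of parameters on real images. Finding its correct dependence on $k$, $r$ and $\gamma$ remains open.

## A Proof of Theorem 3

We build two dictionaries that produce the same data with constant probability.

**Planar configuration.** With indices modulo 4, let
$$v_1=(0,0),\quad v_2=(1,0),\quad v_3=(1,1),\quad v_4=(0,1),\qquad o_l=2v_l-v_{l+1}.$$
Thus $v_l$ is the midpoint of $o_l$ and $v_{l+1}$. The points $o_l$ are $(-1,0)$, $(1,-1)$, $(2,1)$ and $(0,2)$. They form a square with all $v_l$ in its interior. The point $v_1$ lies on no segment between two of $o_1,\dots,o_4,v_3$. By rotation, the analogous statement holds for every $v_l$.

**Dictionaries.** We work in $\mathbb R^2\times\mathbb R^{k-2}$; for $k=2$, the second factor is a point. Let $B$ be the unit ball of $\mathbb R^{k-2}$, and let $T$ be the set of $k-1$ vertices of a simplex containing $7B$. Put $O_l=\{o_l\}\times T$ and $V_l=(v_l,\xi_l)$, where $\xi_l\in B$.

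The *odd* dictionary consists of all the $O_l$ together with $V_1,V_3$. The *even* dictionary uses $V_2,V_4$ instead. Each has $4k-2$ atoms, and their Hausdorff distance is at least one.

The points of $O_l$ are vertices of the convex hull of either dictionary. Consider at most $k$ odd atoms other than $V_1$ whose hull meets $\{v_1\}\times\mathbb R^{k-2}$. Their projections must affinely span the plane. The weights of a point in this intersection thus satisfy three independent equations, so the intersection has dimension at most $k-3$ (it is empty if $k=2$). Almost every $\xi_1$ avoids all such intersections.

The same argument applies to each $V_l$. By continuity, there are balls $B_l\subseteq B$ of positive radius such that both dictionaries have a margin bounded away from zero, uniformly over $\xi_l\in B_l$.

**Data.** In either dictionary, support $l$ consists of $O_l$ and whichever of $V_l,V_{l+1}$ is an atom, called its apex. The support is *short* in the first case and *long* in the second. Its simplex lies in the hyperplane parametrized by
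$$P_l(t,\xi)=(o_l+t(v_l-o_l),\ \xi).$$
The weight of the apex is $t$ on a short support and $t/2$ on a long one. Since $\operatorname{conv}(T)\supseteq7B$, the simplex contains $P_l(t,\xi)$ whenever $\xi\in B$ and this weight lies in $[0,3/4]$. So both types of support contain the region $R_l$ below, and a long support also contains $R'_l$:
$$R_l=P_l\big([\tfrac14,\tfrac12]\times B\big),\qquad R'_l=P_l\big([1,1+\tfrac1n]\times B_l\big).$$

Let $p=\lfloor n/4\rfloor-k$, so that $p+1\ge n/8$. We generate:

- one pure column for every atom;
- on each short support, $p$ independent uniform points of $R_l$;
- on each long support, $p+1$ independent points, each uniform on $R'_l$ with probability $1/(p+1)$ and uniform on $R_l$ otherwise;
- at most three more pure columns of a fixed atom of $O_1$, to reach $n$ columns.

The region $R'_l$ has volume proportional to $1/n$ and receives probability at most $8/n$. Hence Assumption 2 holds with $\kappa$ depending only on $k$. The adversary moves each sampled point $P_l(t,\xi)\in R'_l$ to $P_l(1,\xi)=(v_l,\xi)$. This displacement is at most $1/n$.

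**Indistinguishability.** Draw the parameters $\xi_l$ of the two apexes independently and uniformly from $B_l$, and permute the columns uniformly at random. Let $E$ be the event that each long support has exactly one point in $R'_l$. For either parity,
$$\mathbb P(E)=\Big(1-\frac1{p+1}\Big)^{2p}\ge e^{-2}.$$

Given $E$, the observed matrix has the same law for both parities. In random order, it contains the pure columns of the $O_l$, one uniform point of each $\{v_l\}\times B_l$, and $p$ uniform points of each $R_l$, all independent.

No output is at Hausdorff distance less than $1/2$ from both an odd and an even dictionary. So, for one parity, the estimator has error at least $1/2$ with probability at least $e^{-2}/2>1/15$. By averaging, the same holds for some fixed dictionary and some fixed order of the columns.

Finally, apply a similarity of ratio at most one, depending only on $k$, that maps the construction into the unit simplex of $\mathbb R^{k+1}$ with diameter at most one. The instance becomes nonnegative, the noise stays at most $1/n$, and the margin and the error remain bounded below by constants depending only on $k$. ∎
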